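\documentclass[a4paper,amsfonts,amssymb,amsmath,preprint,nofootinbib]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Her}{Re}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\sx}{\hat{\sigma}^x}
\newcommand{\sy}{\hat{\sigma}^y}
\newcommand{\sz}{\hat{\sigma}^z}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Exact Leading Trotter Error in the Free Energy of the Transverse Field Hopfield Model from a Reverse Golden--Thompson Inequality}
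\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the leading error in the free energy of transverse field Ising models when the number of Trotter slices $M$ is held finite while the number of spins $N$ grows. The main tool is a reverse Golden--Thompson inequality. It holds for any two Hermitian matrices, its remainder is a relative entropy, and it is exact at order $M^{-2}$. For any interaction of bounded order and extensive norm in a bounded transverse field, it shows that the error per spin is $O(\eta^2)$ for small steps $\eta=\beta/M$, uniformly in $N$ and in the inverse temperature $\beta$. For two-body couplings of bounded spectral norm and bounded fields, we further prove that the $M$-slice model has the free energy per spin of an explicit quantum XY model up to $O(\eta^{9/4})$, with the same uniformity. No replica ansatz or assumption on the phase is used. For the Hopfield model with extensively many random patterns, at fixed positive temperature and transverse field, the error in the log partition function is then of exact order $N/M^2$. Along any sequence of sizes for which the free energies converge, we identify the coefficient of $M^{-2}$, and show that a transition at which the transverse magnetization jumps is displaced by $O(M^{-2})$.
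\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Hopfield model \cite{Hopfield82} is the standard statistical mechanical model of associative memory. Its phase diagram with an extensive number of patterns was found by the replica method \cite{AGS85}, and its free energy has recently been established rigorously \cite{Ali26}. Adding a transverse field gives a quantum model \cite{NN96} that serves as a test case for quantum annealing \cite{KN98,SN15}.

Calculations on the quantum model start from the Suzuki--Trotter representation \cite{Suzuki76}, which replaces $N$ quantum spins by $M$ coupled classical copies. It becomes exact when $M\to\infty$ at fixed $N$. Mean field theory, however, takes $N\to\infty$ first. To go beyond the static approximation \cite{BM80}, one then solves the resulting equations at several finite $M$ and extrapolates \cite{US87,Young17,HK25}. Okajima and Kabashima \cite{OK24} carried this out for the Hopfield model under replica symmetry. They fitted a transition point by a quadratic function of $1/M$ and found no linear term within numerical error. The effect they measured is about one percent, so conclusions of this kind depend on knowing the law of convergence in $M$ after the thermodynamic limit.

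At fixed $N$ that law is well known. The leading error is of order $M^{-2}$, and its coefficient is the thermal average of a double commutator \cite{TI84,Suzuki85,Fye86}; see \cite{YZ23} for a recent rigorous treatment of particles in a potential. The difficulty is to control the remainder as $N$ grows. For transverse field Ising models with general couplings, the best bounds we know are those of Bravyi \cite{Bravyi15}, as improved by Childs \textit{et al.}\ \cite{Childs21}. They require the step $\eta=\beta/M$ to be smaller than the inverse norm of the Hamiltonian, so $M$ must be at least of order $N$. For mean field glasses with Gaussian couplings, a discretization of imaginary time can be removed after the thermodynamic limit \cite{AB20,MW24}, but these works do not identify the leading error. Expansions in nested commutators, which are useful on a lattice, face a specific obstacle here: in the Hopfield model the field acting on one spin can be of order $\sqrt N$.

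In this paper we establish the $M^{-2}$ law for the free energy uniformly in $N$. The Golden--Thompson inequality \cite{Golden65,Thompson65} says that the Trotter partition function is too large. We first prove a reverse inequality for arbitrary Hermitian matrices, which is exact at order $M^{-2}$. For any interaction of bounded order and extensive norm in a transverse field, it shows that a number of slices independent of $N$ gives the free energy per spin to a prescribed accuracy. For two-body couplings of bounded spectral norm, we then identify the error. To order $\eta^2$, finite Trotter size strengthens the couplings by the factor $1+\eta^2\Gamma^2/3$, where $\Gamma$ is the transverse field, and adds a transverse interaction with the same couplings multiplied by $-\eta^2\Gamma^2/3$. The estimate is uniform in the temperature and holds for each realization of the couplings. It therefore covers glassy phases and the neighborhoods of transitions. We do not evaluate the limiting free energy itself, and we do not locate spinodal points.

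The paper proceeds as follows. Section \ref{sec:reverse} proves the reverse inequality and the uniform bound. Section \ref{sec:XY} states the equivalence with an XY model and explains its origin. Section \ref{sec:Hopfield} applies these results to the Hopfield model and its first-order transitions. The longer proofs are given in the appendices.

\section{Error of the Suzuki--Trotter Representation under Finite Trotter Size}\label{sec:reverse}

Let $J$ be a real symmetric $N\times N$ matrix with zero diagonal, let $\bm b\in\mathbb R^N$, and let $\Gamma>0$. For $a=y,z$ define
\begin{equation}
Q_a=\frac12\sum_{i,j}J_{ij}\hat\sigma^a_i\hat\sigma^a_j,
\qquad
B_a=\sum_i b_i\hat\sigma^a_i .
\end{equation}
The Hamiltonian is
\begin{equation}\label{eq:model}
-\hat{\mathcal H}=K=A+V,\qquad A=\Gamma\sum_i\sx_i,\qquad V=Q_z+B_z .
\end{equation}
The Hopfield model is the case $J_{ij}=N^{-1}\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu$ for $i\neq j$. With $\eta=\beta/M$, we compare
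\begin{equation}\label{eq:Z}
\mathcal Z=\Tr e^{\beta(A+V)}
\qquad\text{and}\qquad
Z_M=\Tr\big(e^{\eta A}e^{\eta V}\big)^M .
\end{equation}
Here $Z_M$ is the partition function of the usual $NM$ classical spins, including the factor $(\frac12\sinh 2\eta\Gamma)^{NM/2}$.

\subsection{Reverse Golden--Thompson inequality}

In this subsection $A$ and $V$ are arbitrary Hermitian matrices of the same size. We write $\ad_AV=[A,V]$ and $\Her G=(G+G^\dagger)/2$. The von Neumann entropy is $S(\rho)$, and the relative entropy is $S(\rho\|\gamma)=\Tr\rho(\log\rho-\log\gamma)\ge0$. Define
\begin{equation}
T_s=e^{sA/2}e^{sV}e^{sA/2},
\qquad
K_s=A+\cosh\Big(\frac s2\ad_A\Big)V ,
\end{equation}
and let $\rho_s$ and $\gamma_s$ be the density matrices proportional to $T_s^{\beta/s}$ and $e^{\beta K_s}$. Thus $\rho_\eta$ is the Trotter state and $\gamma_0$ is the exact Gibbs state.

By Araki's extension of the Golden--Thompson inequality \cite{Araki90}, $\Tr T_s^{\beta/s}$ is non-decreasing in $s>0$. It tends to $\mathcal Z$ as $s\to0$. In particular,
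\begin{equation}\label{eq:Araki}
Z_1\ge Z_2\ge\cdots\ge\mathcal Z .
\end{equation}

\begin{theorem}\label{thm:reverse}
For any Hermitian matrices $A$ and $V$, any $\beta>0$ and any $M\ge1$,
\begin{equation}\label{eq:identity}
\log Z_M=\frac1\eta\int_0^\eta\Big[\log\Tr e^{\beta K_s}-S(\rho_s\|\gamma_s)\Big]\dd s
\le\frac1\eta\int_0^\eta\log\Tr e^{\beta K_s}\,\dd s .
\end{equation}
In particular,
\begin{equation}\label{eq:reverseGT}
\log\Tr e^{A}e^{V}\le\int_0^1\log\Tr\exp\Big[A+\cosh\Big(\frac s2\ad_A\Big)V\Big]\dd s .
\end{equation}
\end{theorem}

For fixed matrices, $s^{-1}\log T_s$ and $K_s$ both equal $A+V+O(s^2)$. The relative entropy in \eqref{eq:identity} is therefore $O(s^4)$, and the inequality is exact at order $M^{-2}$. We derive it from a more flexible statement, which will be needed again.

\begin{lemma}\label{lem:path}
Let $W(s)$, $0\le s\le\eta$, be a continuously differentiable family of invertible matrices with $W(0)=I$. Put $G=2W'W^{-1}$ and $T=WW^\dagger$, and let $\rho$ and $\gamma$ be the density matrices proportional to $T^{\beta/s}$ and $e^{\beta\Her G}$. Then $\Psi(s)=s\log\Tr T(s)^{\beta/s}$ satisfies $\Psi(0+)=0$ and
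\begin{equation}\label{eq:Psi}
\Psi'(s)=S(\rho)+\beta\Tr\rho\Her G=\log\Tr e^{\beta\Her G}-S(\rho\|\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Since $\log T(s)=O(s)$, the quantity $\log\Tr T^{\beta/s}$ stays bounded as $s\to0$, so $\Psi(0+)=0$. Differentiation gives
\begin{equation*}
\Psi'=\log\Tr T^{\beta/s}-\frac\beta s\Tr\rho\log T+\beta\Tr\rho\,T^{-1}T' .
\end{equation*}
The first two terms add up to $S(\rho)$. As $T'=(GT+TG^\dagger)/2$ and $\rho$ commutes with $T$, the third is $\beta\Tr\rho\Her G$. The second equality in \eqref{eq:Psi} is the definition of the relative entropy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reverse}]
Take $W(s)=e^{sA/2}e^{sV/2}$. Then $T=T_s$ and $G=A+e^{sA/2}Ve^{-sA/2}$, so that $\Her G=K_s$. Integrate \eqref{eq:Psi} and use $\Psi(\eta)=\eta\log Z_M$.
\end{proof}

Controlling the singular values of a linear flow by the Hermitian part of its generator is a classical idea \cite{Bernstein88,Muldowney90}, and Lemma \ref{lem:path} is an entropic form of it. Its use here is that taking the Hermitian part removes every odd order in $s$. Inequality \eqref{eq:reverseGT} differs from the complement of Hiai and Petz \cite{HP93}, which bounds $\Tr e^{A+V}$ from below by a geometric mean. It is closer in spirit to the Feynman--Hibbs bound for a particle in a potential \cite{FH65}.

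\subsection{Bound uniform in the system size}

The operator $K_s$ involves imaginary time evolution by $A$ only. If $A$ is a transverse field, this evolution acts on each spin separately, and large local fields in $V$ do no harm.

\begin{corollary}\label{cor:uniform}
Let $A=\sum_iA_i$, where $A_i$ is Hermitian, acts on spin $i$ and satisfies $\|A_i\|\le\Gamma$. Let $V$ be a Hermitian sum of terms acting on at most $p$ spins each. Then for all $N$, $\beta$ and $M$,
\begin{align}
0\le\log\frac{Z_M}{\mathcal Z}&\le\beta\|V\|\Big(\frac{\sinh p\eta\Gamma}{p\eta\Gamma}-1\Big),\label{eq:uniform}\\
S(\rho_\eta\|\gamma_0)&\le\beta\|V\|\,(\cosh p\eta\Gamma-1).\label{eq:state}
\end{align}
\end{corollary}

\begin{proof}
The matrix element of $e^{\ii tA}Ve^{-\ii tA}$ between two unit vectors is an entire function of $t$ of exponential type at most $2p\Gamma$. It is bounded by $\|V\|$ on the real axis. By Bernstein's inequality \cite[Chap.~11]{Boas54}, each derivative multiplies this bound by at most the type. Hence $\|\ad_A^kV\|\le(2p\Gamma)^k\|V\|$, and
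\begin{equation*}
\|K_s-K_0\|\le(\cosh ps\Gamma-1)\|V\| .
\end{equation*}
Now \eqref{eq:uniform} follows from \eqref{eq:Araki} and \eqref{eq:identity}. Since $\Psi(s)/s$ is non-decreasing, $\Psi'(\eta)\ge\Psi(\eta)/\eta\ge\log\mathcal Z$. Together with \eqref{eq:Psi} this gives
\begin{equation*}
S(\rho_\eta\|\gamma_0)=\log\mathcal Z-S(\rho_\eta)-\beta\Tr\rho_\eta K_0\le\beta\Tr\rho_\eta(K_\eta-K_0),
\end{equation*}
which proves \eqref{eq:state}.
\end{proof}

The interaction enters only through $p$ and its norm, and we may subtract any constant from $V$ first. The sum of the absolute values of the couplings does not appear. The corollary thus covers mean field glasses and many-body associative memories whenever their energy is extensive. It shows that
\begin{equation}
M\ge p\beta\Gamma\max\big\{1,\sqrt{\beta\|V\|/\epsilon}\big\}
\end{equation}
suffices for $\log(Z_M/\mathcal Z)\le\epsilon$. For comparison, take a two-body model with $\beta=1$ whose couplings and fields are all bounded by $j$. Reference \cite{Childs21} uses $M=O(N^2j+N^{3/2}j^{3/2}\epsilon^{-1/2})$, whereas we obtain $M=O(j+Nj^{3/2}\epsilon^{-1/2})$.

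\section{Equivalent XY Model at Order $M^{-2}$}\label{sec:XY}

We return to the model \eqref{eq:model}. Its double commutator is $[A,[A,V]]=8\Gamma^2D$, where
\begin{equation}
D=Q_z-Q_y+\tfrac12B_z .
\end{equation}
Adding a multiple of $D$ to $K$ gives an anisotropic XY model in the $yz$ plane,
\begin{equation}\label{eq:XY}
K+\lambda D=\sum_{i<j}J_{ij}\big[(1+\lambda)\sz_i\sz_j-\lambda\sy_i\sy_j\big]
+\Big(1+\frac\lambda2\Big)\sum_ib_i\sz_i+\Gamma\sum_i\sx_i .
\end{equation}
Define the free energies per spin
\begin{equation}
f(\lambda)=-\frac1{N\beta}\log\Tr e^{\beta(K+\lambda D)},
\qquad
f_M=-\frac1{N\beta}\log Z_M .
\end{equation}
The exact free energy of \eqref{eq:model} is $f(0)$.

\begin{theorem}\label{thm:XY}
There is a numerical constant $C$ with the following property. Suppose that the spectral norm $\|J\|$, the field $\Gamma$ and $\|\bm b\|_2/\sqrt N$ are all at most $\kappa$. If $M\ge2$ and $\eta\kappa\le1$, then
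\begin{equation}\label{eq:main}
-C\kappa(\eta\kappa)^3\le f_M-f\Big(\frac{\eta^2\Gamma^2}3\Big)\le C\kappa(\eta\kappa)^{9/4}.
\end{equation}
\end{theorem}

The constant does not depend on $N$ or $\beta$. Letting $M\to\infty$ at fixed $\eta$ therefore gives the same comparison at zero temperature. Note also that $f$ is not expanded in $\lambda$. This is why \eqref{eq:main} remains valid within a distance $O(\eta^2)$ of a first-order transition, where the exact model and the Trotter model can be in different phases.

The proof is in Appendix \ref{app:XY}; we describe the two mechanisms here. For the left inequality, $K_s$ is approximately $K+s^2\Gamma^2D$, and $\eta^2\Gamma^2/3$ is the average of $s^2\Gamma^2$. Theorem \ref{thm:reverse} averages free energies, whereas we need the free energy of the average. We obtain it by deforming the family $W(s)$ in Lemma \ref{lem:path} so that $\Her G$ is nearly constant.

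For the right inequality, let
\begin{equation}\label{eq:fields}
h_i=\sum_jJ_{ij}\sz_j+b_i
\end{equation}
be the local field. In the exact path integral, the time of a spin flip within a slice is biased by $h_i$. In the Trotter model it is uniform, which gains an entropy of about $\eta^2h_i^2/6$ per flip. A virial identity shows that this gain matches the left inequality. The same identity gives the sign of the effect.

\begin{proposition}\label{prop:positive}
Let $\av{\cdots}$ denote the average in the Gibbs state of \eqref{eq:model}, and assume the bounds of Theorem \ref{thm:XY} on $J$, $\Gamma$ and $\bm b$ with $\kappa=1$. Then, for a numerical constant $c>0$,
\begin{equation}\label{eq:positive}
\frac{\av D}N=\frac1{2\Gamma N}\sum_i\av{\sx_ih_i^2}
\ge c\,\Gamma^4\min\{1,\beta\}^5\Big(\frac{\Tr J^2}N\Big)^8 .
\end{equation}
\end{proposition}

See Appendix \ref{app:positive} for the proof.

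The coefficient in \eqref{eq:main} can be checked on the model with a single pattern. At finite $M$ its paramagnetic solution loses stability when $\eta\coth(\eta\Gamma)\tanh\beta\Gamma=1$. Up to $O(\eta^4)$ this reads $(1+\eta^2\Gamma^2/3)\tanh\beta\Gamma=\Gamma$, which is the mean field critical condition for \eqref{eq:XY}.

The assumption on $\|J\|$ cannot be weakened to $\|V\|=O(N)$. For $V=N\sz_1\sz_2$, one has $f(0)-f_M\to0$ as $N\to\infty$, while $f(0)-f(\lambda)\to2\lambda$ for $\lambda>0$.

\section{Extrapolation in the Trotter Size for the Hopfield Model}\label{sec:Hopfield}

Let $(\xi_i^\mu)$ be an infinite array of independent uniform signs, let $P/N\to\alpha>0$, and take $\bm b=\bm 0$. The matrix $J+(P/N)I$ is positive semi-definite. Almost surely its largest eigenvalue tends to $(1+\sqrt\alpha)^2$, and $\Tr J^2/N\to\alpha$ \cite[Chaps.~3 and 5]{BS10}. We fix a realization with these two properties. Nothing else about the patterns is used.

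We also fix $\beta$ and now display the dependence on $\Gamma$. The functions $f(\Gamma,\lambda)$ and $f_M(\Gamma)$ are locally bounded and Lipschitz, uniformly in $N$. For $f_M$ this follows by writing $Z_M$ as the $2M$-th power of a Schatten norm of $e^{\eta A/2}e^{\eta V/2}$. Every sequence of sizes thus has a subsequence along which $f$ and all the $f_M$ converge. We denote the limits along any such subsequence by $\bar f$ and $\bar f_M$. The function $\bar f$ is jointly concave in $(\Gamma,\lambda)$.

\begin{theorem}\label{thm:Hopfield}
For all $\alpha,\beta,\Gamma>0$ there are $c_1,c_2>0$ such that, for all sufficiently large $N$ and all $M\ge1$,
\begin{equation}\label{eq:twosided}
c_1\frac N{M^2}\le\log\frac{Z_M}{\mathcal Z}\le c_2\frac N{M^2}.
\end{equation}
The limits along any subsequence as above satisfy
\begin{gather}
0\le\bar f(\Gamma,0)-\bar f_M(\Gamma)\le\frac{(1+\sqrt\alpha)^2}4\Big(\frac{\sinh2\eta\Gamma}{2\eta\Gamma}-1\Big),\label{eq:explicit}\\
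\lim_{M\to\infty}M^2\big[\bar f(\Gamma,0)-\bar f_M(\Gamma)\big]
=-\frac{\beta^2\Gamma^2}3\,\partial_\lambda^+\bar f(\Gamma,0)>0 ,\label{eq:coefficient}
\end{gather}
where $\partial^+_\lambda$ is the right derivative.
\end{theorem}

\begin{proof}
The values of $V$ lie in an interval of length $N[(1+\sqrt\alpha)^2+o(1)]/2$. Subtract its midpoint and apply \eqref{eq:uniform} with $p=2$. This gives \eqref{eq:explicit} and the upper bound in \eqref{eq:twosided}.

By concavity, $f(\Gamma,0)-f(\Gamma,\lambda)\ge\lambda\av D/N$. After a change of the energy unit, Proposition \ref{prop:positive} bounds $\av D/N$ below by a positive constant for large $N$. Theorem \ref{thm:XY} then gives the lower bound in \eqref{eq:twosided} for all $M\ge M_0$, with $M_0$ independent of $N$. Smaller $M$ are covered by \eqref{eq:Araki}, after reducing $c_1$. Finally, let $N\to\infty$ in \eqref{eq:main}, multiply by $M^2$ and let $M\to\infty$. This gives \eqref{eq:coefficient}, and the limit is at least $c_1/\beta$.
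\end{proof}

At every load, positive temperature and transverse field, the free energy thus has no term of order $1/M$, and its term of order $1/M^2$ does not vanish. Moreover, an accuracy $\epsilon$ in $\log\mathcal Z$ requires $M$ of order $\sqrt{N/\epsilon}$, and this is enough. The bound \eqref{eq:explicit} can be used as an error bar. For $\alpha=0.0492$, $\beta=5$, $\Gamma=0.52$ and $M=64$, which are typical of \cite{OK24}, it is below $4.2\times10^{-4}$.

We next consider a first-order transition, such as is expected where the retrieval state becomes globally stable (R-II in \cite{OK24}). Suppose that the transverse magnetization $-\partial_\Gamma\bar f(\Gamma,0)$ jumps from $x_1$ to $x_2>x_1$ at $\Gamma^\star>0$. Fix $x\in(x_1,x_2)$ and a compact interval of positive fields with $\Gamma^\star$ in its interior. We define the transition point $\Gamma_M^\star$ at finite $M$ as any maximizer of $\bar f_M(\Gamma)+x\Gamma$ on this interval. This is the Maxwell construction for the field at which $-\partial_\Gamma\bar f_M$ passes through $x$.

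\begin{corollary}\label{cor:shift}
In this situation $\Gamma_M^\star-\Gamma^\star=O(M^{-2})$. Suppose in addition that two phases coexist, in the sense that the subdifferential of $-\bar f$ at $(\Gamma^\star,0)$ is the segment joining two points $(x_1,d_1)$ and $(x_2,d_2)$. Then
\begin{equation}\label{eq:CC}
\Gamma_M^\star=\Gamma^\star+\frac{(\beta\Gamma^\star)^2}{3M^2}\,\frac{d_1-d_2}{x_2-x_1}+o(M^{-2}).
\end{equation}
\end{corollary}

\begin{proof}
Let $\delta=\min\{x-x_1,x_2-x\}$. By concavity, $\bar f(\Gamma,0)+x\Gamma$ lies below its value at $\Gamma^\star$ by at least $\delta|\Gamma-\Gamma^\star|$. With \eqref{eq:explicit}, this gives the first claim. Now put $\lambda^\star=(\eta\Gamma^\star)^2/3$ and $\Gamma=\Gamma^\star+\lambda^\star v$. By Theorem \ref{thm:XY} and the Lipschitz continuity of $\bar f$,
\begin{equation*}
\frac{\bar f_M(\Gamma)+x\Gamma-\bar f(\Gamma^\star,0)-x\Gamma^\star}{\lambda^\star}
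\longrightarrow xv-\max_{k=1,2}(x_kv+d_k)
\end{equation*}
uniformly for bounded $v$. The limit has the unique maximizer $v=(d_1-d_2)/(x_2-x_1)$. The maximizers at finite $M$ are bounded by the first claim, so they converge to it.
\end{proof}

Equation \eqref{eq:CC} is a Clausius--Clapeyron relation in the variable $M^{-2}$, in which $d_k$ is the value of $(Q_z-Q_y)/N$ in phase $k$.

\section{Conclusion}

We proved a reverse Golden--Thompson inequality that is exact at second order in the Trotter step, and used it to control the Suzuki--Trotter representation uniformly in the system size. For two-body couplings of bounded spectral norm, the free energy at finite Trotter size agrees through order $M^{-2}$ with that of the XY model \eqref{eq:XY}. For the Hopfield model this justifies extrapolating the free energy in $1/M^2$, whether or not replica symmetry is broken.

Some questions remain. Our estimates control free energies but not their derivatives to the same accuracy. They do not give the $M^{-2}$ law for continuous transitions, or for the spinodal point R-I at which it was observed numerically in \cite{OK24}. We do not expect the exponent $9/4$ in \eqref{eq:main} to be optimal. It would also be of interest to extend Theorem \ref{thm:XY} to many-body interactions, for which Corollary \ref{cor:uniform} gives the bound on the error but not its coefficient.

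\appendix

\section{Detailed Proof of Theorem \ref{thm:XY}}\label{app:XY}

Dividing $J$, $\bm b$ and $\Gamma$ by $\kappa$ and multiplying $\beta$ by $\kappa$, we may assume $\kappa=1$ and $\eta\le1$. Set $\lambda=\eta^2\Gamma^2/3$. All constants, written $C$ or implied by $O(\cdot)$, are numerical. For operators, $O(\cdot)$ refers to the operator norm.

Besides the local field \eqref{eq:fields} we use $y_i=\sum_jJ_{ij}\sy_j$. Neither $h_i$ nor $y_i$ acts on spin $i$. The assumptions give
\begin{equation}\label{eq:basic}
\sum_jJ_{ij}^2\le1,\qquad\sum_i|b_i|\le N,\qquad\sum_ih_i^2\le4N,\qquad\sum_iy_i^2\le N .
\end{equation}
For vectors $\psi_j$ and operators $O_i$, $O'_j$, they also give
\begin{equation}\label{eq:tensor}
\sum_i\Big\|\sum_jJ_{ij}\psi_j\Big\|^2\le\sum_j\|\psi_j\|^2,
\qquad
\Big\|\sum_{i,j}J_{ij}O_iO'_j\Big\|^2\le\sum_i\|O_i\|^2\sum_j\|O'_j\|^2 .
\end{equation}
The first inequality states that $\|J\otimes I\|\le1$, and the second follows from it by the Cauchy--Schwarz inequality. Finally we write $V_1=Q_z+B_z/2$, so that $D=V_1-Q_y$.

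\subsection{Lower bound on $f_M$}

Imaginary time evolution by $Q_y$ is not bounded uniformly in $N$. We therefore replace $Q_y$ by a Lipschitz approximation, using the standard infimal convolution \cite{McShane34}. Let $q(\sigma)=\sigma^{\mathsf T}J\sigma/2$ on $\{-1,+1\}^N$, and let $d$ be the Hamming distance. Then
\begin{equation*}
|q(\sigma)-q(\tau)|=\tfrac12\big|(\sigma-\tau)^{\mathsf T}J(\sigma+\tau)\big|
\le2\sqrt{Nd(\sigma,\tau)}\le\frac{d(\sigma,\tau)}\eta+\eta N .
\end{equation*}
Hence $r(\sigma)=\min_\tau[q(\tau)+d(\sigma,\tau)/\eta]$ satisfies $q-\eta N\le r\le q$. It changes by at most $1/\eta$ under one spin flip. Put $R=r(\sy_1,\dots,\sy_N)$, so that
\begin{equation}\label{eq:R}
\|Q_y-R\|\le\eta N .
\end{equation}

In the eigenbasis of the $\sy_j$, the matrix $e^{zR}\hat\sigma_i^ae^{-zR}$ has one non-zero entry in each row and column. Its norm is at most $e^{|z|/\eta}$ for complex $z$. Call an operator \emph{elementary} if it is $A$, $\sum_ib_i\hat\sigma_i^a$, or $\sum_{i,j}J_{ij}\hat\sigma_i^a\hat\sigma_j^{a'}$ for some $a,a'$. By \eqref{eq:basic} and \eqref{eq:tensor}, an elementary operator $E$ satisfies $\|e^{zR}Ee^{-zR}\|\le e^{2|z|/\eta}N$. Cauchy's estimate on the circle $|z|=\eta$ gives
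\begin{equation}\label{eq:Cauchy}
\frac1{k!}\|\ad_R^kE\|\le e^2N\eta^{-k}.
\end{equation}

Let $\mu(s)=\Gamma^2s(\eta^2-s^2)/3$. It vanishes at $s=0$ and $s=\eta$. On $[0,\eta]$ we have $|\mu|\le\eta^3$, $\mu'=\lambda-s^2\Gamma^2$ and $|\mu'|\le\eta^2$. We apply Lemma \ref{lem:path} to
\begin{equation}
W(s)=e^{-\mu R/2}\,e^{sA/2}\,e^{(sV+\mu V_1)/2}.
\end{equation}
This family has the same endpoints as the one used for Theorem \ref{thm:reverse}, so $\Psi(\eta)=\eta\log Z_M$. Since $V$ and $V_1$ commute,
\begin{equation}
G=-\mu'R+e^{-\mu R/2}G_0\,e^{\mu R/2},
\qquad
G_0=A+e^{sA/2}(V+\mu'V_1)e^{-sA/2}.
\end{equation}
We have $e^{sA/2}\sz_ie^{-sA/2}=\cosh(s\Gamma)\sz_i-\ii\sinh(s\Gamma)\sy_i$. It follows that $G_0-K$ is a combination of boundedly many elementary operators with coefficients $O(\eta)$. It also follows that
\begin{align*}
\Her G_0&=K+\sinh^2(s\Gamma)(Q_z-Q_y)+(\cosh s\Gamma-1)B_z+\mu'V_1+O(\eta^4N)\\
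&=K+s^2\Gamma^2D+\mu'V_1+O(\eta^4N).
\end{align*}
By \eqref{eq:Cauchy}, conjugation with $e^{-\mu R/2}$ changes $G_0-K$ by $O(\eta^3N)$. It changes $K$ by $-\mu[R,K]/2+O(\eta^4N)$, and $[R,K]$ is anti-Hermitian. Using \eqref{eq:R}, we conclude that
\begin{equation}
\Her G=K+\lambda D+\mu'(Q_y-R)+O(\eta^3N)=K+\lambda D+O(\eta^3N).
\end{equation}
Integrating \eqref{eq:Psi} gives $\log Z_M\le\log\Tr e^{\beta(K+\lambda D)}+C\beta N\eta^3$. This is the left inequality in \eqref{eq:main}.

\subsection{Replacement of the XY term by a state dependent transverse field}\label{app:virial}

For the other inequality we need a path integral with positive weights. Put $L=\eta^{-1/4}\ge1$ and introduce the cutoff function
\begin{equation}\label{eq:phi}
\varphi(h)=\frac h{1+h^2/L^2}=L^2\int_0^\infty e^{-Lt}\sin(th)\,\dd t .
\end{equation}
It satisfies
\begin{equation}\label{eq:phibounds}
|\varphi|\le|h|,\qquad\varphi^2\le h\varphi\le L^2,\qquad|\varphi-h|\le\frac{h^2}L,\qquad|\varphi'-1|\le\frac{2|h|}L .
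\end{equation}
Let $Y=\sum_i\sy_i\varphi(h_i)$ and $\tilde D=\sum_i\sx_ih_i\varphi(h_i)$.

\begin{lemma}\label{lem:virial}
We have $\ii[K,Y]=2\tilde D-4\Gamma D+O(N/L)$ and $[D,Y]=O(N)$.
\end{lemma}

\begin{proof}
A direct calculation gives $\ii[V,Y]=2\tilde D$. With $\Sigma^x=\sum_j\sx_j$,
\begin{equation}\label{eq:AY}
\ii[A,Y]=\Gamma\sum_i\big\{-2\sz_i\varphi(h_i)+\sy_i\,\ii[\Sigma^x,\varphi(h_i)]\big\}.
\end{equation}
Let $U_i=e^{\ii th_i}$ for real $t$. We have $\ii[\Sigma^x,h_i]=2y_i$ and $\|[h_i,[h_i,\Sigma^x]]\|\le4\sum_jJ_{ij}^2\le4$. Taylor's formula therefore gives
\begin{equation*}
[\Sigma^x,U_i]=U_i(U_i^\dagger\Sigma^xU_i-\Sigma^x)=2tU_iy_i+O(t^2).
\end{equation*}
Inserting this in \eqref{eq:phi} yields $\ii[\Sigma^x,\varphi(h_i)]=2\varphi'(h_i)y_i+O(1/L)$. For unit vectors $\psi$ and $\psi'$, \eqref{eq:basic} and \eqref{eq:phibounds} give
\begin{equation*}
\sum_i\|(\varphi'(h_i)-1)\psi'\|\,\|y_i\psi\|\le\frac{4N}L,
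\qquad
\sum_i|\varphi(h_i)-h_i|\le\frac{4N}L .
\end{equation*}
So we may replace $\varphi'$ by $1$ and $\varphi(h_i)$ by $h_i$, at a total cost $O(N/L)$. Then \eqref{eq:AY} becomes $-2\Gamma\sum_i(\sz_ih_i-\sy_iy_i)=-4\Gamma D$. This proves the first claim.

Next, $\ii[V_1,Y]=2\sum_i(h_i-b_i/2)\sx_i\varphi(h_i)$ is $O(N)$ by the same use of the Cauchy--Schwarz inequality. It remains to bound $[Q_y,Y]=\sum_i\sy_i[Q_y,\varphi(h_i)]$. Write
\begin{equation}\label{eq:rotation}
U_i^\dagger\sy_jU_i=\cos(2tJ_{ij})\sy_j-\sin(2tJ_{ij})\sx_j=\sy_j+e_{ij}.
\end{equation}
Here $\|e_{ij}\|\le2|tJ_{ij}|$ and $e_{ij}=-2tJ_{ij}\sx_j+O(t^2J_{ij}^2)$. Then
\begin{equation*}
U_i^\dagger[Q_y,U_i]=\sum_je_{ij}y_j+\frac12\sum_{j,k}J_{jk}e_{ij}e_{ik},
\end{equation*}
and the last sum is $O(t^2)$ by \eqref{eq:tensor}. For a unit vector $\psi$ we obtain
\begin{align*}
\sum_i\|[Q_y,U_i]\psi\|
&\le2|t|\sum_i\Big\|\sum_jJ_{ij}\sx_jy_j\psi\Big\|+Ct^2\sum_j\|y_j\psi\|+Ct^2N\\
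&\le C(|t|+t^2)N ,
\end{align*}
again by \eqref{eq:basic} and \eqref{eq:tensor}. Integration against $L^2e^{-Lt}$ gives $[Q_y,Y]=O(N)$.
\end{proof}

Now define
\begin{equation}\label{eq:Ktilde}
w(h)=\frac{\eta^2}6h\varphi(h),
\qquad
\tilde K=K+\frac{\eta^2\Gamma}6\tilde D=V+\sum_i\Gamma\big(1+w(h_i)\big)\sx_i ,
\end{equation}
and $\tilde Z=\Tr e^{\beta\tilde K}$. The commutator $[K+\lambda D,Y]$ has zero average in the Gibbs state of $K+\lambda D$. By Lemma \ref{lem:virial}, the average of $\tilde D-2\Gamma D$ in that state is $O(N/L+\eta^2N)$. Note that $\tilde K-(K+\lambda D)=\eta^2\Gamma(\tilde D-2\Gamma D)/6$. Using that state in the Gibbs variational principle for $\tilde K$, we find
\begin{equation}\label{eq:step1}
\log\tilde Z\ge\log\Tr e^{\beta(K+\lambda D)}-C\beta N\eta^{9/4}.
\end{equation}

\subsection{Path representation and estimates at a spin flip}\label{app:paths}

Consider paths $\sigma(u)\in\{-1,+1\}^N$ on a circle of length $\beta$. Let $\nu$ be the product over the sites of the following measure. We sum over the initial value and over an even number $n$ of flips, and integrate the ordered flip times with weight $\Gamma^n\dd u_1\cdots\dd u_n$. Write $\cT_i$ for the set of flip times of spin $i$, and $h_i(u)$ for its local field at time $u$. With $\ell=\log(1+w)$, the Dyson expansion gives
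\begin{align}
Z_M&=\int\exp\Big[\eta\sum_{t=0}^{M-1}V(\sigma(t\eta))\Big]\dd\nu,\label{eq:pathZM}\\
\tilde Z&=\int\exp\Big[\int_0^\beta V(\sigma(u))\,\dd u+\sum_i\sum_{u\in\cT_i}\ell(h_i(u))\Big]\dd\nu .\label{eq:pathZt}
\end{align}
Let $\EE$ be the expectation for the probability measure defined by \eqref{eq:pathZt}, and let $\|F\|_{L^2}=(\EE F^2)^{1/2}$. This measure is invariant under rotations and reflections of the circle. Since $\eta L\le1$,
\begin{equation}\label{eq:ell}
0\le\ell\le w\le\eta^2L^2/6,\qquad|\ell'|\le|w'|\le C\eta^2L,\qquad|\ell''|\le C\eta^2 .
\end{equation}

The flip operator $\Gamma(1+w(h_i))\sx_i$ has norm at most $2$. The densities of single flips and of pairs of flips are traces with one and two insertions of this operator, divided by $\tilde Z$. By H\"older's inequality for traces, they are at most $2$ and $4$. Let $I=(0,\eta)$ be the first slice and let $n_i=|\cT_i\cap I|$. Then
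\begin{equation}\label{eq:counts}
\EE\,n_i\le2\eta,\qquad\EE\,n_i(n_i-1)\le4\eta^2 .
\end{equation}
We also need to know that a flip does not strongly bias the path on either side of it.

\begin{lemma}\label{lem:flip}
For each $u\in I$, let $F_u\ge0$ be a functional of the path on one of the two open half circles ending at $u$, depending measurably on $u$. Then
\begin{equation}
\EE\sum_{u\in\cT_i\cap I}F_u\le2\int_I\|F_u\|_{L^2}\,\dd u .
\end{equation}
\end{lemma}

\begin{proof}
By reflection symmetry it suffices to treat the half circle $(u,u+\beta/2)$. Let $k(\sigma,\tau)$ be the matrix elements of $e^{\beta\tilde K/2}$. The configurations at the two ends of the half circle have the law $k(\sigma,\tau)^2/\tilde Z$. Let $\bar F_u(\sigma,\tau)$ be the conditional expectation of $F_u$ given them. Write $\sigma^i$ for $\sigma$ with spin $i$ reversed. By \eqref{eq:pathZt}, the density of flips at $u$, weighted by $F_u$, is
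\begin{equation*}
\frac1{\tilde Z}\sum_{\sigma,\tau}k(\tau,\sigma^i)\,\Gamma\big(1+w(h_i(\sigma))\big)\,k(\sigma,\tau)\bar F_u(\sigma,\tau).
\end{equation*}
Since $\sum_{\sigma,\tau}k(\tau,\sigma^i)^2=\tilde Z$, the Cauchy--Schwarz inequality bounds this by $2\|\bar F_u\|_{L^2}\le2\|F_u\|_{L^2}$.
\end{proof}

Put $h_i^0=h_i(0)$ and $a_i=\eta^{-1}\int_I|h_i(v)-h_i^0|\,\dd v$. For $u,v\in[0,\eta]$,
\begin{equation*}
\sum_i\EE\big(h_i(u)-h_i(v)\big)^2\le\EE\|\sigma(u)-\sigma(v)\|_2^2\le4\sum_i\EE\,n_i\le8\eta N ,
\end{equation*}
so $\sum_i\|h_i(u)-h_i(v)\|_{L^2}\le\sqrt{8\eta}\,N$. Also $\sum_i\|h_i^0\|_{L^2}\le2N$.

Recall that $\eta\le\beta/2$ because $M\ge2$, and that $h_i$ does not change when spin $i$ flips. Lemma \ref{lem:flip} therefore applies to $F_u=|h_i(u)-h_i(v)|$ for each fixed $v$, and to $F_u=|h_i^0|$. For every $u\in I$ we have $a_i\le|h_i(u)-h_i^0|+\eta^{-1}\int_I|h_i(u)-h_i(v)|\,\dd v$. Hence
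\begin{equation}\label{eq:apriori}
\sum_i\EE\sum_{u\in\cT_i\cap I}|h_i(u)-h_i^0|+\sum_i\EE\,n_ia_i\le C\eta^{3/2}N,
\qquad
\sum_i\EE\,n_i|h_i^0|\le C\eta N .
\end{equation}

\subsection{Upper bound on $f_M$}

For the slice $I$ define
\begin{equation}
X_i=\int_I\sigma_i(v)\,\dd v,
\qquad
\theta_i=\varphi(h_i^0)\one_{|h_i^0|\le1/\eta},
\qquad
g_i=\one_{n_i=1}\Big(\theta_iX_i-\frac{\eta^2\theta_i^2}6\Big).
\end{equation}
Let $g$ be the sum of the $g_i$ and of their translates to the other slices. Under $\nu$, condition on the configurations at the times $t\eta$ and on the number of flips of each spin in each slice. The flip times for different spins or slices are then independent, and $X_i$ is uniform on $(-\eta,\eta)$ if $n_i=1$. Since $\sinh(z)/z\le e^{z^2/6}$, the conditional expectation of $e^g$ is at most one.

Inserting $e^g$ in \eqref{eq:pathZM} thus does not increase the integral. We then change to the measure \eqref{eq:pathZt} and apply Jensen's inequality. The sum and the integral of $V$ have the same expectation by rotation invariance, so
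\begin{equation}\label{eq:Jensen}
\log Z_M\ge\log\tilde Z+M\sum_i\EE\Big[g_i-\sum_{u\in\cT_i\cap I}\ell(h_i(u))\Big].
\end{equation}
We compare both terms in the bracket with $\mathcal W=\sum_i\EE[\one_{n_i=1}w(h_i^0)]$. For the second term, use $n_i\le\one_{n_i=1}+n_i(n_i-1)$ together with \eqref{eq:ell}, \eqref{eq:counts} and \eqref{eq:apriori}. This gives
\begin{equation}\label{eq:cost}
\sum_i\EE\sum_{u\in\cT_i\cap I}\ell(h_i(u))\le\mathcal W+CN\big(\eta^{7/2}L+\eta^4L^2\big).
\end{equation}

For the first term, condition on $n_i=1$ and on the whole path except the time $u$ of that flip. This fixes $\theta_i$, $h_i(\cdot)$ and $a_i$, while $X_i=\sigma_i(0)(2u-\eta)$. By \eqref{eq:pathZt}, the conditional density $\pi$ of $u$ is proportional to $\pi_0e^{\zeta}$. Here $\pi_0$ is the probability density on $I$ proportional to $e^{h_i^0X_i}$, and
\begin{equation}\label{eq:zeta}
\zeta(u)=\int_I\sigma_i(v)\big(h_i(v)-h_i^0\big)\dd v+\ell(h_i(u))+\sum_{j\ne i}\sum_{v\in\cT_j\cap I}\ell(h_j(v)).
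\end{equation}
The first and third terms depend on $u$ through $\sigma_i(v)$.

Moving the flip from $u$ to $u'$ reverses $\sigma_i$ on the open interval $I_{uu'}$ between these times, where $\sigma_i$ is constant. It shifts every $h_j$ on that interval by $\pm2J_{ij}$, with a sign that does not depend on $j$. Taylor's formula and \eqref{eq:ell} give
\begin{gather}
|\zeta(u)-\zeta(u')|\le2\eta a_i+\eta^2L^2+F_i(u,u'),\label{eq:osc}\\
F_i(u,u')=2\Big|\sum_jJ_{ij}\sum_{v\in\cT_j\cap I_{uu'}}\ell'(h_j(v))\Big|
+C\eta^2\sum_jJ_{ij}^2\,|\cT_j\cap I_{uu'}| ,\nonumber
\end{gather}
where $F_i$ is evaluated on the path with the flip at $u$. For fixed $u$ and $u'$, this formula defines a functional of an arbitrary path on $I_{uu'}$. The matrices $(J_{ij})$ and $(J_{ij}^2)$ both have norm at most one, the latter because its row sums are at most one. Hence $\sum_iF_i(u,u')^2\le C\eta^4L^2\sum_jn_j^2$. By \eqref{eq:counts}, $\sum_i\|F_i(u,u')\|_{L^2}\le C\eta^{5/2}LN$. Lemma \ref{lem:flip} now shows that, for each $u'\in I$,
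\begin{equation}\label{eq:F}
\sum_i\EE\sum_{u\in\cT_i\cap I}F_i(u,u')\le C\eta^{7/2}LN .
\end{equation}

To compare $\pi$ with $\pi_0$, note that
\begin{equation*}
\pi(u)-\pi_0(u)=\pi(u)\int_I\pi_0(u')\big(1-e^{\zeta(u')-\zeta(u)}\big)\dd u'
\le\pi(u)\int_I\pi_0(u')|\zeta(u)-\zeta(u')|\,\dd u' .
\end{equation*}
If $\theta_i\neq0$, then $|h_i^0X_i|\le1$ and so $\pi_0\le e^2/\eta$. Moreover $|\theta_i|\le L$, and $X_i$ ranges over an interval of length $2\eta$. Therefore
\begin{equation*}
|\theta_i|\,\Big|\int_IX_i(\pi-\pi_0)\,\dd u\Big|
\le2\eta|\theta_i|\int_I(\pi-\pi_0)_+\,\dd u
\le2e^2L\int_I\!\int_I\pi(u)|\zeta(u)-\zeta(u')|\,\dd u\,\dd u' .
\end{equation*}
We average this over the conditioning and sum over $i$. Under $\pi$, the variable $u$ is the actual flip time, so \eqref{eq:counts}, \eqref{eq:apriori} and \eqref{eq:F} apply to the three terms of \eqref{eq:osc}. The total error made by replacing $\pi$ with $\pi_0$ in $\sum_i\EE g_i$ is thus at most
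\begin{equation}\label{eq:replace}
CL\eta\big(\eta^{5/2}+\eta^3L^2+\eta^{7/2}L\big)N .
\end{equation}

Write $h=h_i^0$. If $|h|\le1/\eta$, the mean of $X_i$ under $\pi_0$ is
\begin{equation*}
\eta\coth\eta h-\frac1h=\frac{\eta^2h}3\big(1+O(\eta|h|)\big).
\end{equation*}
Using $\varphi^2\le h\varphi\le L^2$, we get
\begin{equation}\label{eq:pointwise}
\theta_i\int_IX_i\pi_0\,\dd u-\frac{\eta^2\theta_i^2}6\ge w(h)-C\eta^3L^2|h| .
\end{equation}
This also holds for $|h|>1/\eta$, where the left side is zero and $w\le\eta^2L^2$. Combining \eqref{eq:apriori}, \eqref{eq:replace} and \eqref{eq:pointwise},
\begin{equation}\label{eq:gain}
\sum_i\EE g_i\ge\mathcal W-CN\big(\eta^{7/2}L+\eta^4L^3\big).
\end{equation}

With $L=\eta^{-1/4}$, the errors in \eqref{eq:cost} and \eqref{eq:gain} are $O(\eta^{13/4}N)$. Since $M=\beta/\eta$, \eqref{eq:Jensen} becomes $\log Z_M\ge\log\tilde Z-C\beta N\eta^{9/4}$. Together with \eqref{eq:step1}, this proves the right inequality in \eqref{eq:main}.\qed

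\section{Detailed Proof of Proposition \ref{prop:positive}}\label{app:positive}

We keep the notation of Appendix \ref{app:XY}, and $c$ denotes positive numerical constants. With $\varphi(h)$ replaced by $h$, the calculation in Lemma \ref{lem:virial} is exact:
\begin{equation*}
\ii\Big[K,\sum_i\sy_ih_i\Big]=2\sum_i\sx_ih_i^2-4\Gamma D .
\end{equation*}
Taking the Gibbs average gives the equality in \eqref{eq:positive}.

Put $\omega=\Gamma\min\{1,\beta\}$. Let $0\le F_i\le1$ be functions of the $\sz_j$ with $j\ne i$, and let $\bar F=N^{-1}\sum_i\av{F_i}$. We claim that
\begin{equation}\label{eq:insert}
\sum_i\av{\sx_iF_i}\ge c\,\omega\bar F^2N .
\end{equation}
We use the path measure \eqref{eq:pathZt} with $\ell=0$. The trace $\Tr(\sx_iF_ie^{\beta K})$ is the corresponding integral over paths on $[0,\beta]$ whose endpoints differ exactly at site $i$. Fix $\tau\le\beta$. Take a periodic path with no flip of spin $i$ in $(0,\tau)$ and a time $u\in(0,\tau)$, and reverse $\sigma_i$ on $[0,u)$. This produces a path of the required kind, from which $u$ and the original path can be recovered. The weight is multiplied by at least $\Gamma\,\dd u\,\exp(-2\int_0^\tau|h_i(v)|\,\dd v)$. Consequently
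\begin{equation*}
\av{\sx_iF_i}\ge\Gamma\tau e^{-2}\,
\EE\Big[F_i(\sigma(0))\,\one_{\cT_i\cap(0,\tau)=\emptyset}\,\one_{\int_0^\tau|h_i|\le1}\Big].
\end{equation*}
The density of flips is at most $\Gamma\le1$, and $\sum_i|h_i|\le2N$. By Markov's inequality, the probabilities of the excluded events sum over $i$ to at most $3\tau N$. The left side of \eqref{eq:insert} is thus at least $\Gamma\tau e^{-2}(\bar F-3\tau)N$. The choice $\tau=\min\{1,\beta\}\bar F/6$ proves the claim.

Next we show that the local fields cannot all be small. Let $U_i=e^{\ii h_i/2}$ and $y_i'=U_i^\dagger y_iU_i$. The Gibbs state has non-negative matrix elements, so $\av{\sy_j}=0$ and $\av{\sx_j}\ge0$. By \eqref{eq:rotation} with $t=1/2$, and since $|J_{ij}|\le1$,
\begin{equation}\label{eq:unc1}
\sum_i\av{y_i-y_i'}=\sum_{i,j}J_{ij}\sin(J_{ij})\av{\sx_j}
\ge\frac12\sum_j(J^2)_{jj}\av{\sx_j}
\ge c\,\omega\Big(\frac{\Tr J^2}N\Big)^2N .
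\end{equation}
The last step is \eqref{eq:insert} with the constants $F_j=(J^2)_{jj}$.

On the other hand, $y_i-y_i'=(1-U_i^\dagger)y_i+y_i'(U_i^\dagger-1)$, and $\|y_i-y_i'\|\le\sum_jJ_{ij}^2\le1$. Now take $F_i=|1-U_i|^2/4=\sin^2(h_i/4)$. The Cauchy--Schwarz inequality and \eqref{eq:basic} give
\begin{equation}\label{eq:unc2}
\sum_i\av{y_i-y_i'}\le\sum_i2\av{F_i}^{1/2}\big(2\av{y_i^2}^{1/2}+1\big)\le6N\bar F^{1/2}.
\end{equation}
Comparing \eqref{eq:unc1} with \eqref{eq:unc2}, we find $\bar F\ge c\,\omega^2(\Tr J^2/N)^4$. Since $h_i^2\ge F_i$ and the matrix elements of the Gibbs state are non-negative, a second use of \eqref{eq:insert} yields
\begin{equation*}
\sum_i\av{\sx_ih_i^2}\ge\sum_i\av{\sx_iF_i}\ge c\,\omega^5\Big(\frac{\Tr J^2}N\Big)^8N .
\end{equation*}
This is the inequality in \eqref{eq:positive}.\qed

\begin{thebibliography}{99}
\bibitem{Hopfield82} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
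\bibitem{AGS85} D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. \textbf{55}, 1530 (1985).
\bibitem{Ali26} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, \textit{Free energy of the Hopfield model}, arXiv:2611.03306.
\bibitem{NN96} H. Nishimori and Y. Nonomura, J. Phys. Soc. Jpn. \textbf{65}, 3780 (1996).
\bibitem{KN98} T. Kadowaki and H. Nishimori, Phys. Rev. E \textbf{58}, 5355 (1998).
\bibitem{SN15} Y. Seki and H. Nishimori, J. Phys. A \textbf{48}, 335301 (2015).
\bibitem{Suzuki76} M. Suzuki, Prog. Theor. Phys. \textbf{56}, 1454 (1976).
\bibitem{BM80} A. J. Bray and M. A. Moore, J. Phys. C \textbf{13}, L655 (1980).
\bibitem{US87} K. D. Usadel and B. Schmitz, Solid State Commun. \textbf{64}, 975 (1987).
\bibitem{Young17} A. P. Young, Phys. Rev. E \textbf{96}, 032112 (2017).
\bibitem{HK25} Y. Hara and Y. Kabashima, \textit{Quantum effects in rotationally invariant spin glass models}, arXiv:2504.18034.
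\bibitem{OK24} K. Okajima and Y. Kabashima, \textit{Exact replica symmetric solution for transverse field Hopfield model under finite Trotter size}, arXiv:2411.02012.
\bibitem{TI84} M. Takahashi and M. Imada, J. Phys. Soc. Jpn. \textbf{53}, 3765 (1984).
\bibitem{Suzuki85} M. Suzuki, Phys. Lett. A \textbf{113}, 299 (1985).
\bibitem{Fye86} R. M. Fye, Phys. Rev. B \textbf{33}, 6271 (1986).
\bibitem{YZ23} X. Ye and Z. Zhou, \textit{Optimal convergence rate of Lie--Trotter approximation for quantum thermal averages}, arXiv:2309.05188.
\bibitem{Bravyi15} S. Bravyi, Quantum Inf. Comput. \textbf{15}, 1122 (2015).
\bibitem{Childs21} A. M. Childs, Y. Su, M. C. Tran, N. Wiebe, and S. Zhu, Phys. Rev. X \textbf{11}, 011020 (2021); arXiv:1912.08854, Sec.~4.3.
\bibitem{AB20} A. Adhikari and C. Brennecke, J. Math. Phys. \textbf{61}, 083302 (2020).
\bibitem{MW24} C. Manai and S. Warzel, \textit{A Parisi formula for quantum spin glasses}, arXiv:2403.06155.
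\bibitem{Golden65} S. Golden, Phys. Rev. \textbf{137}, B1127 (1965).
\bibitem{Thompson65} C. J. Thompson, J. Math. Phys. \textbf{6}, 1812 (1965).
\bibitem{Araki90} H. Araki, Lett. Math. Phys. \textbf{19}, 167 (1990).
\bibitem{Bernstein88} D. S. Bernstein, SIAM J. Matrix Anal. Appl. \textbf{9}, 156 (1988).
\bibitem{Muldowney90} J. S. Muldowney, Rocky Mountain J. Math. \textbf{20}, 857 (1990).
\bibitem{HP93} F. Hiai and D. Petz, Linear Algebra Appl. \textbf{181}, 153 (1993).
\bibitem{FH65} R. P. Feynman and A. R. Hibbs, \textit{Quantum Mechanics and Path Integrals} (McGraw-Hill, New York, 1965).
\bibitem{Boas54} R. P. Boas, \textit{Entire Functions} (Academic Press, New York, 1954).
\bibitem{BS10} Z. Bai and J. W. Silverstein, \textit{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. (Springer, New York, 2010).
\bibitem{McShane34} E. J. McShane, Bull. Amer. Math. Soc. \textbf{40}, 837 (1934).
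\end{thebibliography}

\end{document}
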